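# Metric Regularity of Newton's Iteration without Ample Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Newton's method applied to a parametric generalized equation, metric regularity implies the Aubin property of the mapping from the parameter and the starting point to the convergent Newton sequences. The converse is known when the derivative with respect to the parameter is surjective. For twice continuously differentiable data in Banach spaces, we replace surjectivity by a weaker second-order condition, which can hold even when there is no parameter. Under this condition, metric regularity is equivalent to the Aubin property with modulus less than 1 in the starting point, and the constant 1 is sharp. In finite dimensions we give a criterion for this equivalence to hold for every set-valued part with closed graph. The criterion is sufficient with a strict inequality and necessary with a nonstrict one. We obtain exact characterizations for quadratic functions and for functions with generic first and second derivatives.

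**Key Words.** Lyusternik-Graves theorem, Newton's method, generalized equation, metric regularity, Aubin property, ample parameterization, 2-regularity.

**AMS Subject Classification.** 49J53, 49K40, 65J15, 90C31.

## 1 Introduction

The theorems of Lyusternik and Graves say that if a smooth function between Banach spaces has a surjective derivative, then the distance to a solution set is locally bounded by a multiple of the residual. This estimate, called metric regularity, makes sense for set-valued mappings too, and it also governs the stability of iterative methods. Consider the generalized equation

$$f(p,x)+F(x)\ni 0 \tag{1}$$

with a parameter $p$ and a reference solution, which we place at $(p,x)=(0,0)$. Newton's method for (1) is

$$f(p,x_k)+D_xf(p,x_k)(x_{k+1}-x_k)+F(x_{k+1})\ni 0,\qquad x_0=u. \tag{2}$$

Let $\Xi(p,u)$ be the set of convergent sequences generated by (2). Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [1, Theorem 4.2] proved that metric regularity of the linearization of (1) implies the Aubin property of $\Xi$, with modulus zero in $u$. They proved the converse under *ample parameterization*, that is, when $B=D_pf(0,0)$ is surjective. This excludes problems in which the parameter enters only some of the equations, or none.

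The starting point can supply the perturbations that the parameter misses. A Newton step from $u$ to $x$ solves (1) with a right-hand side close to $\frac12Q(x-u,x-u)$, where $Q=D^2_{xx}f(0,0)$. Writing $P$, $X$ and $Y$ for the spaces of parameters, unknowns and values, we call the parameterization *second-order ample* if

$$\text{there is } h\in X \text{ with }\quad Q(h,h)\in B(P)\quad\text{and}\quad B(P)+Q(h,X)=Y. \tag{3}$$

Ample parameterization is the case $h=0$.

In Section 3 we show that $\Xi$ has the Aubin property with modulus less than 1 in $u$ exactly when a single Newton step has it. Metric regularity is not needed for this.

Our main result is Theorem 4.2. If $f$ is of class $C^2$ and satisfies (3), then this property of $\Xi$ is equivalent to metric regularity, for every $F$ with closed graph. In particular, the modulus in $u$ is either zero or at least 1. Unlike the converse in [1], ours uses a hypothesis on the dependence on $u$. Example 4.3 shows that this is unavoidable and that the bound 1 is sharp.

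Section 5 asks, in finite dimensions, for which $C^2$ functions $f$ the equivalence holds for all $F$. We give a sufficient condition and a necessary condition, which differ only in whether one inequality is strict. We do not decide the borderline case for arbitrary $f$. We settle the question completely for quadratic $f$, and we show that (3) is necessary and sufficient for almost all pairs $(B,Q)$. Section 6 treats finite systems of equations and inequalities, with no bound on the modulus.

For illustration, take $X=\mathbb R^2$, $Y=\mathbb R$ and no parameter, so that the converse in [1] does not apply. For $f(x)=x_1x_2$ condition (3) holds, and the Aubin property of $\Xi$ with modulus less than 1 forces metric regularity, whatever the closed-graph mapping $F$. For $f(x)=x_1^2+x_2^2$ there is an $F$ for which the modulus is zero and metric regularity fails.

The study of Newton sequences as values of a mapping goes back to Dontchev and Rockafellar [8] in the strongly regular case; see also the earlier paper [5]. The result of [1] was carried over to the proximal point method in [2] and to more general parametric systems in [15]. Ample parameterization was introduced in [6]. Criteria for the Aubin property of the solution mapping under non-ample parameterizations are given in [9]; they do not concern iterations. Condition (3) has the form of the 2-regularity condition of Avakov and Tret'yakov [3, 4]. That condition is normally imposed on a degenerate equation in order to solve it, whereas here it is applied to the remainder of the Newton step. The joining of two sequences in Theorem 3.2 adapts an idea of [1], and the successive approximations in Section 3 are those of Nadler [14] and Lim [12]. To our knowledge, the results of Sections 4–6 are new.

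We close this section with notation. The spaces $P$, $X\ne\{0\}$ and $Y\neq\{0\}$ are real Banach spaces, and $\mathbb B_a(x)$ is a closed ball. We write $c(X)$ for the space of convergent sequences $(x_1,x_2,\dots)$ with the supremum norm.

**Definition 1.1** (metric regularity and Aubin property). *A mapping $T:X\rightrightarrows Y$ with $0\in T(0)$ is metrically regular at $0$ for $0$ if, for some $\kappa$,*
$$d(x,T^{-1}(y))\le\kappa\, d(y,T(x))\quad\text{for all $(x,y)$ near the origin.}$$
*A mapping $H$ with $0\in H(0)$ has the Aubin property at the origin if, for some $\kappa$,*
$$d(z,H(v'))\le\kappa\|v-v'\|\quad\text{for all small $v$, $v'$ and all small $z\in H(v)$.}$$
*The infima of such $\kappa$ are denoted by $\operatorname{reg}T$ and $\operatorname{lip}H$.*

All regularity properties below refer to the origin. A mapping is metrically regular if and only if its inverse has the Aubin property [7].

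**Definition 1.2** (modulus in the starting point). *A mapping $H:P\times X\rightrightarrows Z$ with $0\in H(0,0)$ is $(\kappa,\lambda)$-Aubin with radius $a>0$ if, whenever $p,p',u,u'$ and $z\in H(p,u)$ have norms at most $a$, there is $z'\in H(p',u')$ with*

$$\|z-z'\|\le\kappa\|p-p'\|+\lambda\|u-u'\|. \tag{4}$$

*We denote by $\ell(H)$ the infimum of all $\lambda>0$ for which this holds with some $\kappa>0$ and some $a>0$.*

Thus $\ell(H)<\infty$ exactly when $H$ has the Aubin property. Changing one variable at a time shows that $\ell(H)$ is then the partial Lipschitz modulus $\widehat{\operatorname{lip}}_u$ used in [1].

## 2 Lyusternik-Graves theorems and normals

We use three known results.

**Theorem 2.1** (Graves [10]). *Let $A:W\to Y$ be a bounded linear operator between Banach spaces such that every $y$ has a preimage of norm at most $C\|y\|$. Let $g-A$ be Lipschitz with constant $1/(2C)$ on $\mathbb B_R(w_0)$. If $2C\|y-g(w_0)\|\le R$, then $g(w)=y$ for some $w$ with $\|w-w_0\|\le2C\|y-g(w_0)\|$.*

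**Theorem 2.2** (linearization, [1, Corollary 2.4]). *Let $g:X\to Y$ be continuously differentiable near $0$, let $F$ have closed graph, and let $0\in g(0)+F(0)$. Then $g+F$ is metrically regular if and only if $x\mapsto g(0)+Dg(0)x+F(x)$ is.*

A linear functional $\nu$ is a *regular normal* to a set $\Gamma$ at $z\in\Gamma$ if $\langle\nu,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Gamma$.

**Theorem 2.3** (normal criterion, [13, Theorem 4.7]). *Let $H$ act between finite-dimensional normed spaces, with $0\in H(0)$ and with graph closed near the origin. Then $\operatorname{lip}H$ is the infimum of the numbers $c$ such that $\|v^*\|\le c\|z^*\|$ for all regular normals $(v^*,z^*)$ to $\operatorname{gph}H$ at all points of some neighborhood of the origin. The norms are the dual norms, and $\inf\emptyset=\infty$.*

## 3 Newton's method without metric regularity

**Standing assumptions.** *The function $f:P\times X\to Y$ is continuously differentiable near $(0,0)$, and $D_xf$ is Lipschitz continuous there. The mapping $F:X\rightrightarrows Y$ has closed graph, and $0\in f(0,0)+F(0)$.*

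These are the assumptions of [1]. Put
$$T(x)=f(0,x)+F(x),\qquad G(x)=f(0,0)+D_xf(0,0)x+F(x).$$
By Theorem 2.2, $T$ is metrically regular if and only if $G$ is. For $(p,u)$ near the origin, one Newton step is described by

$$N(p,u)=\{x\mid f(p,u)+D_xf(p,u)(x-u)+F(x)\ni0\}.$$

The graph of $N$ is closed near the origin, and

$$\Xi(p,u)=\{(x_k)\in c(X)\mid x_{k+1}\in N(p,x_k)\text{ for all }k\ge0,\ x_0=u\}.$$

In terms of the remainder

$$r(p,u,x)=f(0,x)-f(p,u)-D_xf(p,u)(x-u) \tag{5}$$

we have

$$x\in N(p,u)\iff r(p,u,x)\in T(x). \tag{6}$$

We recall the part of the theorem of [1] that concerns us.

**Theorem 3.1** ([1, Theorem 4.2]). *If $G$ is metrically regular, then $\ell(\Xi)=0$, and the partial Lipschitz modulus of $\Xi$ in $p$ is at most $\operatorname{reg}G\cdot\|B\|$. If $B$ is surjective and $\Xi$ has the partial Aubin property in $p$, uniformly in $u$, then $G$ is metrically regular.*

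The next result gives a necessary and sufficient condition for $\ell(\Xi)=0$.

**Theorem 3.2** (reduction to one step). *We always have $\ell(N)\le\ell(\Xi)$. If $\ell(N)<1$, then $\ell(N)=\ell(\Xi)$.*

**Proof.** Let $\Xi$ be $(\kappa,\lambda)$-Aubin with radius $a$. Choose $b\in(0,a]$ with $(\kappa+\lambda)b\le a$. Let $p,p',u,u'$ and $x\in N(p,u)$ have norms at most $b$. Applying (4) to the zero sequence in $\Xi(0,0)$, we find a sequence in $\Xi(p,x)$ of norm at most $a$. Placing $x$ in front of it gives $\xi\in\Xi(p,u)$ of norm at most $a$. Now (4) yields $\xi'\in\Xi(p',u')$, whose first term $x'\in N(p',u')$ satisfies
$$\|x-x'\|\le\kappa\|p-p'\|+\lambda\|u-u'\|.$$
Hence $\ell(N)\le\ell(\Xi)$.

Conversely, let $N$ be $(\kappa,\lambda)$-Aubin with radius $a$ and $\lambda<1$. Let $p,p',u,u'$ and $\xi=(x_k)\in\Xi(p,u)$ have norms at most $b$, and let $0<\varepsilon\le b$. The estimates below bound every constructed point by a multiple of $b$ that depends only on $\kappa$ and $\lambda$. For small $b$, all uses of (4) are therefore legitimate.

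Put $\delta=\kappa\|p-p'\|/(1-\lambda)$ and $x_0'=u'$. By induction, (4) gives points $x_k'\in N(p',x_{k-1}')$ with

$$\|x_k-x_k'\|\le\delta+\lambda^k\|u-u'\|. \tag{7}$$

Choose $K\ge1$ such that $\lambda^K\|u-u'\|\le\varepsilon$ and $\|x_k-x_j\|\le\varepsilon$ for all $j,k\ge K$. Then $\|x_{K+1}'-x_K'\|\le2\delta+3\varepsilon$.

Keep $x_1',\dots,x_{K+1}'$ and redefine the later terms. For $k\ge K+1$, use $x_k'\in N(p',x_{k-1}')$ and (4) to choose $x_{k+1}'\in N(p',x_k')$ with
$$\|x_{k+1}'-x_k'\|\le\lambda\|x_k'-x_{k-1}'\|.$$
The resulting sequence $\xi'$ is Cauchy, so $\xi'\in\Xi(p',u')$. For $k>K+1$, passing through $x_{K+1}'$ and $x_{K+1}$ gives
$$\|x_k'-x_k\|\le\frac{\lambda}{1-\lambda}(2\delta+3\varepsilon)+\delta+2\varepsilon .$$
We combine this with (7) and let $\varepsilon\downarrow0$, obtaining
$$d(\xi,\Xi(p',u'))\le\frac{(1+\lambda)\kappa}{(1-\lambda)^2}\|p-p'\|+\lambda\|u-u'\|.$$
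Thus $\ell(\Xi)\le\lambda$. □

The condition $\ell(N)=0$ is strictly weaker than metric regularity. For the inequalities $x\le0$, $x^2-x\le0$ in $\mathbb R$, one finds $N(u)=[-u^2/(1-2u),0]$ for small $u$. So $\ell(\Xi)=0$, although the Mangasarian-Fromovitz condition fails.

We next use the step $h=x-u$, in place of the starting point, as a parameter.

**Lemma 3.3.** *Let $N$ be $(\kappa,\lambda)$-Aubin with $\lambda<1$. Then the mapping*
$$M(p,h)=\{x\mid x\in N(p,x-h)\}$$
*is $\big(\frac{\kappa}{1-\lambda},\frac{\lambda}{1-\lambda}\big)$-Aubin.*

**Proof.** Let $a$ be a radius for $N$, so small that $\operatorname{gph}N$ is closed within it. Choose $b>0$ with $2b+2(\kappa+\lambda)b/(1-\lambda)\le a$. Let $p,p',h,h'$ and $x_0\in M(p,h)$ have norms at most $b$, and put $\delta=\kappa\|p-p'\|+\lambda\|h-h'\|$.

Since $x_0\in N(p,x_0-h)$, there is $x_1\in N(p',x_0-h')$ with $\|x_1-x_0\|\le\delta$. Inductively, there are $x_{k+1}\in N(p',x_k-h')$ with $\|x_{k+1}-x_k\|\le\lambda^k\delta$. The choice of $b$ keeps $x_k$ and $x_k-h'$ in $\mathbb B_a(0)$. The limit $x'$ belongs to $M(p',h')$ and satisfies $\|x'-x_0\|\le\delta/(1-\lambda)$. □

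## 4 A Lyusternik-Graves theorem without ample parameterization

From now on $f$ is twice continuously differentiable near $(0,0)$. For $w=(q,s)\in P\times X$, with norm $\|q\|+\|s\|$, and for $v\in X$ and $t>0$, put

$$\Phi(w)=-Bq+\tfrac12Q(s,s),\qquad \rho_t(w,v)=t^{-2}\,r\big(t^2q,\;t(v-s),\;tv\big).$$

The point of the following lemma is that the rescaled remainder is asymptotically independent of $v$, also at the level of derivatives.

**Lemma 4.1.** *As $t\downarrow0$, the function $e_t(w,v)=\rho_t(w,v)-\Phi(w)$ and its derivative tend to zero uniformly on bounded sets.*

**Proof.** Let $\rho(p,h,x)=r(p,x-h,x)$ and $u=x-h$. Differentiating (5) gives

$$\begin{aligned}
D_p\rho&=-D_pf(p,u)-D^2_{px}f(p,u)(\cdot,h),\\
D_h\rho&=D^2_{xx}f(p,u)(h,\cdot),\\
D_x\rho&=\big[D_xf(0,x)-D_xf(p,x)\big]+\big[D_xf(p,x)-D_xf(p,u)-D^2_{xx}f(p,u)(h,\cdot)\big].
\end{aligned}$$

As $(p,h,x)\to0$, the first bracket is $O(\|p\|)$. The second is $o(1)\|h\|$, by continuity of $D^2_{xx}f$. Substituting $(p,h,x)=(t^2q,ts,tv)$, we obtain

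$$D_q\rho_t=D_p\rho\to-B,\qquad D_s\rho_t=t^{-1}D_h\rho\to Q(s,\cdot),\qquad D_v\rho_t=t^{-1}D_x\rho\to0,$$

uniformly on bounded sets. Since $e_t(0,0)=0$, the claim follows. □

We can now prove the main result.

**Theorem 4.2** (Lyusternik-Graves for Newton's method under second-order ampleness). *In addition to the standing assumptions, let $f$ be twice continuously differentiable near $(0,0)$ and satisfy (3). Then the following are equivalent:*

*(i) $G$ is metrically regular at $0$ for $0$;*

*(ii) $\Xi$ has the Aubin property and $\ell(\Xi)=0$;*

*(iii) $\Xi$ has the Aubin property and $\ell(\Xi)<1$;*

*(iv) $N$ has the Aubin property and $\ell(N)<1$.*

*In particular, $\ell(\Xi)\in\{0\}\cup[1,\infty]$.*

**Proof.** Theorems 3.1 and 3.2 give (i) ⇒ (ii) ⇒ (iii) ⇒ (iv). Assume (iv), and let $N$ be $(\kappa,\lambda)$-Aubin with $\lambda<1$. We prove that $T$ is metrically regular.

*Step 1: choice of constants.* Take $h$ from (3) and $\bar q$ with $B\bar q=\frac12Q(h,h)$, and put $\bar w=(\bar q,h)$. Then $\Phi(\bar w)=0$, and the operator
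$$A=D\Phi(\bar w):(q,s)\mapsto-Bq+Q(h,s)$$
is surjective. By the open mapping theorem, there is $C>0$ such that every $y$ has a preimage under $A$ of norm at most $C\|y\|$. Choose $R>0$ such that $\Phi-A$ is Lipschitz with constant $1/(4C)$ on $\mathbb B_{2R}(\bar w)$. Set

$$\beta=\frac{R}{4C},\qquad \Lambda=\frac{\kappa+1}{1-\lambda},\qquad L=2C\Lambda .$$

By Lemma 4.1 we can fix $t\in(0,1]$ so small that, on $\mathbb B_{2R}(\bar w)\times\mathbb B_{1+2L\beta}(0)$,

$$\|e_t\|\le\beta,\qquad\|D_we_t\|\le\frac1{4C},\qquad\|D_ve_t\|\le\frac1{2L}. \tag{8}$$

We also require that, on this set, $t^2q$, $ts$ and $tv$ lie within the radius for $M$ given by Lemma 3.3.

Put $T_t(v)=t^{-2}T(tv)$. For small $t$, its graph is closed over $\mathbb B_1(0)$. By (6),

$$\rho_t(w,v)\in T_t(v)\iff tv\in M(t^2q,ts). \tag{9}$$

*Step 2: halving the residual.* Let $y\in T_t(v)$ with $\|v\|\le1$ and $\|y\|\le\beta$, and let $\|y'\|\le\beta$. We claim that there is $(v',y'')\in\operatorname{gph}T_t$ with

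$$\|v'-v\|\le L\|y-y'\|,\qquad\|y''-y'\|\le\tfrac12\|y-y'\|. \tag{10}$$

By (8), the function $\rho_t(\cdot,v)-A$ is Lipschitz with constant $1/(2C)$ on $\mathbb B_{2R}(\bar w)$, and $\|\rho_t(\bar w,v)\|\le\beta$. Theorem 2.1 gives $w=(q,s)\in\mathbb B_R(\bar w)$ with $\rho_t(w,v)=y$. Applied again, now at $w$, it gives $w'=(q',s')$ with
$$\rho_t(w',v)=y',\qquad\|w'-w\|\le2C\|y-y'\|\le R.$$

By (9), $tv\in M(t^2q,ts)$. Lemma 3.3 provides $v'$ with $tv'\in M(t^2q',ts')$ and
$$\|v'-v\|\le\frac{\kappa t\|q-q'\|+\lambda\|s-s'\|}{1-\lambda}\le\Lambda\|w-w'\|\le L\|y-y'\|.$$
In particular, $\|v'\|\le1+2L\beta$. Put $y''=\rho_t(w',v')$. Then $y''\in T_t(v')$ by (9), and by (8)
$$\|y''-y'\|=\|e_t(w',v')-e_t(w',v)\|\le\frac{\|v'-v\|}{2L}\le\tfrac12\|y-y'\|.$$
This proves (10).

*Step 3: iteration.* Let $\gamma=\min\{\beta/2,1/(8L)\}$. Take $y_0\in T_t(v_0)$ and $y'$ with $\|v_0\|\le\frac12$ and $\|y_0\|,\|y'\|\le\gamma$. Repeated use of (10) gives $(v_i,y_i)\in\operatorname{gph}T_t$ with
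$$\|y_i-y'\|\le2^{-i}\|y_0-y'\|,\qquad\|v_{i+1}-v_i\|\le2^{-i}L\|y_0-y'\|.$$
Each use is legitimate, because $\|v_i\|\le\frac12+4L\gamma\le1$ and $\|y_i\|\le2\gamma\le\beta$. The points $v_i$ converge to some $v$ with $y'\in T_t(v)$ and $\|v-v_0\|\le2L\|y_0-y'\|$.

Thus $T_t^{-1}$ has the Aubin property. Hence $T_t$, $T$ and $G$ are metrically regular. □

Suppose that $B(P)$ is the kernel of a nonzero functional $y^*\in Y^*$. Then (3) says exactly that the quadratic form $\langle y^*,Q(h,h)\rangle$ takes both signs. In finite dimensions, if $B$ is not surjective, (3) requires $\dim X$ to exceed the codimension of $B(P)$.

**Example 4.3** (the bound 1 is sharp). Take any $B$ and $Q$ such that the closure $Y_0$ of $B(P)$ is not $Y$. Let
$$f(p,x)=Bp+\tfrac12Q(x,x),\qquad F(x)=Y_0-\tfrac12Q(x,x).$$
Then $T\equiv Y_0$ is not metrically regular, and
$$N(p,u)=u+\{h\mid Q(h,h)\in Y_0\}.$$
Adding $u'-u$ to every term maps $\Xi(p,u)$ onto $\Xi(p',u')$. So $\Xi$ does not depend on $p$, and $\ell(\Xi)\le1$. If (3) holds, Theorem 4.2 gives $\ell(\Xi)=1$.

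**Example 4.4** (without (3), intermediate moduli occur). On $\mathbb R$, let $f(x)=x^2$ and $F(x)=(c^2-1)x^2$ with $c>2$. Then $N(u)=\{u/(1-c),\,u/(1+c)\}$. By Theorem 3.2, $\ell(\Xi)=1/(c-1)$, which can be any number in $(0,1)$.

## 5 Necessary and sufficient conditions for the converse

In this section $P$, $X$ and $Y$ are Euclidean spaces, and $f$ is $C^2$ on a neighborhood of $\mathbb B_{a_0}(0)\times\mathbb B_{a_0}(0)$. We say that *the converse holds for $f$* if, for every $F$ satisfying the standing assumptions, $\ell(\Xi)<1$ implies that $G$ is metrically regular.

For $w=(p,u,x)$ put $\Psi(w)=(x,r(w))$. By (6), $\operatorname{gph}N=\Psi^{-1}(\operatorname{gph}T)$ near the origin. For $\nu=(x^*,y^*)\in X\times Y$, define $g_\nu=\langle\nu,\Psi\rangle$ and

$$\sigma_{\kappa,\lambda}(w;\nu)=\max\Big\{\frac{\|\nabla_pg_\nu(w)\|}{\kappa},\frac{\|\nabla_ug_\nu(w)\|}{\lambda}\Big\}-\|\nabla_xg_\nu(w)\|.$$

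Differentiating (5) at the origin gives

$$\nabla g_\nu(0)=(-B^{\top}y^*,\,0,\,x^*). \tag{11}$$

The following conditions involve $f$ alone.

**Condition $(C_>)$.** *For all $\kappa>0$, $\lambda\in(0,1)$ and $a\in(0,a_0]$ there is $\eta\in(0,a]$ with the following property. Whenever $\|z\|\le\eta$, $\|x^*\|\le\eta$ and $\|y^*\|=1$, there is $w=(p,u,x)\in\Psi^{-1}(z)$ with $\|p\|,\|u\|\le a$ and $\sigma_{\kappa,\lambda}(w;\nu)>0$.*

**Condition $(C_\ge)$.** *The same statement, with $\sigma_{\kappa,\lambda}(w;\nu)\ge0$.*

We need two consequences of Theorem 2.3. Applied to $T^{-1}$, it gives:

**(R1)** $T$ fails to be metrically regular if and only if there are regular normals $(x_j^*,y_j^*)$ to $\operatorname{gph}T$ at points $z_j\to0$, with $\|y_j^*\|=1$ and $x_j^*\to0$.

Applied to $N$, with the norm $\kappa\|p\|+\lambda\|u\|$ on $P\times X$, it gives:

**(R2)** $\ell(N)$ is the infimum of the numbers $\lambda>0$ for which, with some $\kappa>0$, all regular normals $(p^*,u^*,\tilde x^*)$ to $\operatorname{gph}N$ at points near the origin satisfy

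$$\max\{\|p^*\|/\kappa,\ \|u^*\|/\lambda\}\le\|\tilde x^*\|. \tag{12}$$

All our counterexamples come from the next lemma. We obtain the graph of $T$ by removing a sequence of small polytopes from $X\times Y$. Each polytope has one facet that spoils metric regularity but is harmless for Newton's method.

**Lemma 5.1.** *Let $\kappa>0$ and $a\in(0,a_0]$, and let $\lambda_j>0$ satisfy $\bar\lambda=\limsup\lambda_j<1$. Let $z_j\to0$, and let $\nu_j=(x_j^*,y_j^*)$ with $x_j^*\to0$ and $\|y_j^*\|=1$. Suppose that*
$$\sigma_{\kappa,\lambda_j}(w;\nu_j)<0\quad\text{for all }w\in\Psi^{-1}(z_j)\text{ with }\|p\|,\|u\|\le a.$$
*Then there is $F$ satisfying the standing assumptions such that $\ell(\Xi)\le\bar\lambda$ and $G$ is not metrically regular.*

**Proof.** The set of $w$ with $\|p\|,\|u\|,\|x\|\le a$ and $\sigma_{\kappa,\lambda_j}(w;\nu_j)\ge0$ is compact, and its image under $\Psi$ misses $z_j$. Hence $z_j$ has an open neighborhood $O_j\subset\mathbb B_{1/j}(z_j)$ such that

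$$\sigma_{\kappa,\lambda_j}(w;\nu_j)<0\quad\text{whenever }\|p\|,\|u\|,\|x\|\le a\text{ and }\Psi(w)\in O_j. \tag{13}$$

Moving each $z_j$ within $O_j$, we may assume that the $X$-components of these points are nonzero and pairwise distinct.

Let
$$\Pi=\{(x,y)\mid \sqrt{\dim Y}\,\|x\|_1+\|y\|_1<1\}.$$
This bounded open polytope is defined by finitely many inequalities $\langle\mu_i,z\rangle<1$. Each $\mu_i$ has a nonzero $X$-component, whose norm is at least that of its $Y$-component.

Choose $\varepsilon_j>0$ so small that the closures of the sets $z_j+\varepsilon_j\Pi$ lie in $O_j$, are pairwise disjoint, and miss $\{0\}\times Y$. Define
$$U_j=\{z\in z_j+\varepsilon_j\Pi\mid\langle\nu_j,z-z_j\rangle>0\},\qquad\Gamma=(X\times Y)\setminus\bigcup_jU_j .$$
The set $\Gamma$ is closed and contains $\{0\}\times Y$. Put
$$F(x)=\{y-f(0,x)\mid(x,y)\in\Gamma\}\quad\text{for }\|x\|\le a,$$
and $F(x)=\emptyset$ otherwise. Then $F$ satisfies the standing assumptions, and $\operatorname{gph}T$ coincides with $\Gamma$ near the origin.

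Near $z_j$, the set $\Gamma$ is a half-space with outer normal $\nu_j$. By (R1), $T$ is not metrically regular, and so neither is $G$.

Now fix $\lambda>\bar\lambda$ and $\kappa'>\max\{\kappa,\|B\|\}$. We verify (12), with constants $\kappa'$ and $\lambda$, at every $w=(p,u,x)\in\operatorname{gph}N$ close enough to the origin.

If $x=0$, then $\operatorname{gph}N$ contains $(p',u',0)$ for all $(p',u')$ near $(p,u)$. Every regular normal therefore has $p^*=0$ and $u^*=0$.

Let $x\ne0$ and $z=\Psi(w)$. The sets $U_j$ have disjoint closures and accumulate only at the origin, so some neighborhood of $z$ meets at most one of them. If $z$ lies on none of their boundaries, then $w$ is interior to $\operatorname{gph}N$, and the only regular normal is zero.

Otherwise $z$ lies on the boundary of some $U_j$, and one of the strict inequalities defining $U_j$ becomes an equality at $z$. Near $z$, the set $\Gamma$ then contains the half-space $\{z'\mid\langle\nu,z'-z\rangle\le0\}$, where $\nu=\nu_j$ or $\nu=-\mu_i$. In both cases $\sigma_{\kappa',\lambda}(w;\nu)<0$:

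- For $\nu=\nu_j$, this follows from (13). Indeed, $j$ is large when $w$ is small, so that $\lambda_j\le\lambda$.
- For the finitely many vectors $\nu=-\mu_i$, it holds at $w=0$ by (11), and hence for small $w$ by continuity.

In particular, $\nabla g_\nu(w)\ne0$. Near $w$, the graph of $N$ contains the set $\{g_\nu\le g_\nu(w)\}$. Every regular normal at $w$ is therefore a nonnegative multiple of $\nabla g_\nu(w)$, and so satisfies (12).

By (R2), $\ell(N)\le\bar\lambda$. Theorem 3.2 completes the proof. □

**Theorem 5.2** (criterion for the converse). *Let the spaces be Euclidean and let $f$ be $C^2$. If $(C_>)$ is satisfied, then the converse holds for $f$. If the converse holds for $f$, then $(C_\ge)$ is satisfied.*

**Proof.** Assume $(C_>)$, and let $F$ be such that $\ell(\Xi)<1$. By Theorem 3.2 and (R2), there are $\kappa>0$, $\lambda<1$ and $a\le a_0$ such that (12) holds at all points of $\operatorname{gph}N$ with $\|p\|,\|u\|,\|x\|\le a$. Take the corresponding $\eta$ from $(C_>)$.

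Suppose that $T$ is not metrically regular. By (R1), there is a regular normal $\nu=(x^*,y^*)$ to $\operatorname{gph}T$ at a point $z$, with $\|z\|,\|x^*\|\le\eta$ and $\|y^*\|=1$. Let $w$ be given by $(C_>)$. Since $\Psi$ is differentiable, $\nabla g_\nu(w)=D\Psi(w)^{\top}\nu$ is a regular normal to $\Psi^{-1}(\operatorname{gph}T)$ at $w$. Then (12) gives $\sigma_{\kappa,\lambda}(w;\nu)\le0$, a contradiction.

If $(C_\ge)$ fails for some $\kappa$, $\lambda$ and $a$, then letting $\eta\downarrow0$ produces the data of Lemma 5.1 with $\lambda_j=\lambda$. So the converse does not hold for $f$. □

Condition $(C_>)$ also covers cases beyond (3). Let $f(x)=x_1^3-x_2^3$, with no parameter, so that $B=0$ and $Q=0$. At $u=(t,t)$, $x=0$, with small $t\ne0$, we have
$$r=0,\qquad\nabla_ur=2\nabla f(u)\ne0,\qquad\nabla_xr=-\nabla f(u).$$
By the implicit function theorem, every small $z$ has a preimage under $\Psi$ near this point. There $\sigma_{\kappa,\lambda}>0$ for small $x^*$. Thus the converse holds for $f$.

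We now obtain exact answers in two cases. Call the pair $(B,Q)$ *nondegenerate* if $B$ is surjective, or if $B$ is injective and every $h\ne0$ with $Q(h,h)\in B(P)$ satisfies $B(P)+Q(h,X)=Y$.

**Theorem 5.3** (exact characterizations). *Let the spaces be Euclidean.*

*(a) Let $f(p,x)=f_0+Ax+Bp+\frac12Q(x,x)$. The converse holds for $f$ if and only if there is $c>0$ such that, whenever $\|y\|\le c$ and $\|y^*\|=1$, there are $p$ and $h$ of norm at most 1 with*

$$-Bp+\tfrac12Q(h,h)=y,\qquad\|B^{\top}y^*\|+\|Q(h,\cdot)^{\top}y^*\|\ge c. \tag{14}$$

*(b) Almost every pair $(B,Q)$ is nondegenerate. For every $C^2$ function $f$ whose pair $(B,Q)$ is nondegenerate, the converse holds if and only if (3) is satisfied.*

*In both cases, if the converse fails, then there is $F$ for which $\ell(\Xi)=0$ and $G$ is not metrically regular.*

**Proof.** (a) Write $h=x-u$ and $v=Q(h,\cdot)^{\top}y^*$. Then
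$$r=-Bp+\tfrac12Q(h,h),\qquad\nabla g_\nu=(-B^{\top}y^*,\,-v,\,x^*+v).$$

Assume (14), and let $\kappa$, $\lambda$ and $a$ be as in $(C_>)$. Fix $0<t<\min\{1,a/2,1/\kappa\}$ and take $0<\eta\le\min\{ct^2,a/2\}$. Given $z=(x,y)$ with $\|z\|\le\eta$, apply (14) to $y/t^2$ and replace the resulting $(p,h)$ by $(t^2p,th)$. With $u=x-h$, this gives $w\in\Psi^{-1}(z)$ such that
$$\|p\|,\|u\|\le a,\qquad\|B^{\top}y^*\|+\|v\|/t\ge c.$$
If $\|v\|\ge ct/2$, then $\sigma_{\kappa,\lambda}\ge(1/\lambda-1)ct/2-\eta$. Otherwise $\|B^{\top}y^*\|\ge c/2$, and $\sigma_{\kappa,\lambda}\ge(1/\kappa-t)c/2-\eta$. Both bounds are positive for small $\eta$. Thus $(C_>)$ holds, and Theorem 5.2 applies.

Suppose instead that the condition fails for every $c$. Taking $c=j^{-2}$, we find $y_j\to0$ and unit vectors $y_j^*$ such that $\|B^{\top}y_j^*\|+\|v\|<j^{-2}$ for all solutions of $-Bp+\frac12Q(h,h)=y_j$ with $\|p\|,\|h\|\le1$. Choose
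$$z_j=(0,y_j),\qquad\|x_j^*\|=3/j,\qquad\kappa=1,\qquad a=\min\{1,a_0\},\qquad\lambda_j=1/j.$$
At every relevant point of $\Psi^{-1}(z_j)$ we have $\sigma_{\kappa,\lambda_j}\le1/j-3/j+j^{-2}<0$. Lemma 5.1 gives the required $F$.

(b) Almost every $B$ is injective or surjective. Fix an injective $B$, and let $\pi:Y\to Y/B(P)$ be the quotient map. The map $(Q,h)\mapsto\pi Q(h,h)$ is a submersion where $h\ne0$, because it is linear and onto in $Q$. By the parametric form of Sard's theorem, for almost every $Q$, zero is a regular value of $h\mapsto\pi Q(h,h)$ on $X\setminus\{0\}$. This is nondegeneracy. The exceptional set of pairs is semialgebraic, hence measurable, so it is null by Fubini's theorem.

Condition (3) is sufficient by Theorem 4.2. Suppose that it fails for a nondegenerate pair. Then $B$ is injective and not surjective, and $Q(h,h)\notin B(P)$ for all $h\ne0$. So $\Phi$ vanishes only at the origin. By compactness and homogeneity, there is $c>0$ with
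$$\|\Phi(p,u)\|\ge c(\|p\|+\|u\|^2).$$
Lemma 4.1, used with $t^2=\|p\|+\|u\|^2$, gives
$$r(p,u,0)=\Phi(p,u)+o(\|p\|+\|u\|^2).$$
For small $a$, therefore, $w=0$ is the only point of $\Psi^{-1}(0)$ with $\|p\|,\|u\|\le a$.

Choose a unit vector $y^*$ orthogonal to $B(P)$ and nonzero vectors $x_j^*\to0$, and put $\nu_j=(x_j^*,y^*)$. By (11), $\sigma_{1,1/j}(0;\nu_j)=-\|x_j^*\|<0$. Lemma 5.1 applies with $z_j=0$ and $\lambda_j=1/j$. □

## 6 Application to equations and feasibility problems

For finite systems of equations and inequalities, the Aubin property of $\Xi$ has strong consequences whatever its modulus. In this section the spaces are Euclidean, $f$ is $C^2$ near the origin, $f(0,0)=0$, and $A=D_xf(0,0)$.

We begin with equations. Let $k$ be the rank of $A$. Order the components so that $f=(f^1,f^2)$, where $f^1$ has $k$ components and $D_xf^1(0,0)$ is surjective.

**Theorem 6.1** (equations). *Let $F\equiv\{0\}$. Then $\Xi$ has the Aubin property if and only if there are matrices $C(p)$ such that $f^2(p,x)=C(p)f^1(p,x)$ near the origin. In that case $\ell(\Xi)=0$.*

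**Proof.** Let $N^1$ be the Newton step for the equation $f^1=0$. If $f^2=C(p)f^1$, then $N=N^1$ near the origin. Theorems 3.1 and 3.2 give $\ell(N)=0$, which is immediate when $k=0$, and hence $\ell(\Xi)=0$.

Conversely, let $\Xi$ have the Aubin property. Then so does $N$. Put $n=\dim X$. The space $N(0,0)=\ker A$ contains $n-k+1$ small affinely independent points. For small $(p,u)$, the affine space $N(p,u)$ contains points close to them, so its dimension is at least $n-k$. It lies in $N^1(p,u)$, which has dimension $n-k$. Hence $N(p,u)=N^1(p,u)$.

The linearized equations for $f^2$ are therefore linear combinations of those for $f^1$. That is, for some matrices $E(p,u)$,
$$f^2=Ef^1,\qquad D_xf^2=E\,D_xf^1 .$$
Use local coordinates $(p,y,v)$ with $y=f^1(p,x)$, and write $f^2=\varphi(p,y,v)$. The two identities become $D_v\varphi=0$ and $\varphi=(D_y\varphi)y$. Thus $\varphi$ does not depend on $v$, it vanishes at $y=0$, and $t\mapsto\varphi(p,ty,v)/t$ is constant on $(0,1]$. Letting $t\downarrow0$ gives $\varphi(p,y,v)=D_y\varphi(p,0,0)y$. □

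So Newton sequences for a system of equations are stable exactly when the system is regular after linearly redundant equations are deleted.

Now let $F\equiv K=\mathbb R^m_+\times\{0\}$. Then (1) is a system of equations and $m$ inequalities, all active at the origin. An *abnormal multiplier* is a vector $y^*\ne0$ whose first $m$ components are nonnegative and which satisfies $A^{\top}y^*=0$. The Mangasarian-Fromovitz condition, which is equivalent to metric regularity [7], says that there is no such vector.

**Theorem 6.2** (feasibility problems). *Let $F\equiv K$, and suppose that $\Xi$ has the Aubin property. Let $y^*$ be an abnormal multiplier, and put $H=\nabla^2_{xx}\langle y^*,f\rangle(0,0)$. Then $B^{\top}y^*=0$, the matrix $H$ is positive semidefinite, and $Hx=0$ whenever $Ax\in-K$.*

**Proof.** By Theorem 3.2, $N$ has the Aubin property. Put $\varphi=\langle y^*,f\rangle$, so that $\nabla_x\varphi(0,0)=0$. Every $x\in N(p,u)$ satisfies

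$$\varphi(p,u)+\langle\nabla_x\varphi(p,u),x-u\rangle\le0. \tag{15}$$

For any $q\in P$ and $t\downarrow0$, there is $x\in N(tq,0)$ with $x=O(t)$. Then (15) gives $t\langle B^{\top}y^*,q\rangle\le o(t)$. Hence $B^{\top}y^*=0$.

Next let $x_0$ be a small element of the cone $N(0,0)=\{x\mid Ax\in-K\}$, and let $v\in X$. There is $x\in N(0,tv)$ with $x=x_0+O(t)$. Then (15) gives $t\langle Hv,x_0\rangle\le o(t)$. Since $v$ is arbitrary, $Hx_0=0$. By homogeneity, $H$ vanishes on the whole cone.

Finally, take $x\in N(0,tv)$ with $x=O(t)$. The Newton inclusion gives $d(Ax,-K)=O(t^2)$. Hoffman's error bound for linear systems [11] yields $d(x,N(0,0))=O(t^2)$, and so $Hx=O(t^2)$. Now (15) becomes $-\frac12t^2\langle Hv,v\rangle\le o(t^2)$. Thus $H$ is positive semidefinite. □

Consequently, for such systems the Aubin property of $\Xi$ implies the Mangasarian-Fromovitz condition, unless every abnormal multiplier has all three properties in Theorem 6.2. The inequalities $x\le0$, $x^2-x\le0$ from Section 3 show that this exception occurs.
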